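# Sleeping Experts Are Hard to Approximate: Almost-Polynomial Lower Bounds for Approximate Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping experts problem, at most $K$ out of $N$ actions are available in each round, and the learner competes with the best ranking of the actions. Since no-regret learning appears to be intractable, Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) proposed to compete with $\alpha$ times the loss of the best ranking. They obtained $\alpha=O(\log K)$ when a single action has zero loss in each round, but only $\alpha=N$ in general.

We show that large ratios are unavoidable, under a hardness hypothesis for noisy planted constraint satisfaction problems of constant arity. Every efficient algorithm has ratio $K^{\Omega(1)}$ as a function of $K$, and ratio at least $2^{(\log N)^{1-\eta}}$ for every $\eta>0$ as a function of $N$. Both bounds hold with full information, even if at most one action has nonzero loss in each round. The second bound also applies to the improper agnostic learning of monotone disjunctions.

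## 1 Introduction

In prediction with expert advice, a learner repeatedly picks one of $N$ actions and tries to match the best action in hindsight. When actions can be unavailable, as with items that go out of stock, a natural benchmark is the best *ranking*, which plays its highest available action in every round. Kleinberg et al. (2010) gave no-regret algorithms for this benchmark, but they take exponential time. Kanade and Steinke (2014) showed that an efficient one would learn DNF formulas.

Emamjomeh-Zadeh et al. (2021) responded with approximation: the learner may lose $\alpha$ times as much as the best ranking, plus a sublinear term. Their ratios are small when one or two actions have zero loss per round. For general losses their ratio is $N$, and they ask whether it can be made polynomial in $K$, the number of available actions. They also point out that they have no lower bound beyond the case $\alpha=1$. The reduction from DNF formulas produces instances on which the best ranking errs almost half of the time, so it does not exclude even $\alpha=2$.

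This leaves a basic question open: does a modest approximation factor remove the computational barrier? We show that it does not (Table 1). Our results are conditional on a form of the planted CSP conjecture of Feldman, Perkins and Vempala (2015), stated in Section 2.1.

**Table 1.** Approximation ratios of efficient algorithms.

| Source | Ratio $\alpha$ | Status | Losses in each round |
|---|---|---|---|
| HATT (Emamjomeh-Zadeh et al.) | $O(\log K)$ | achievable | one zero |
| HOPP (Emamjomeh-Zadeh et al.) | $O(K^2)$ | achievable | two zeros |
| Level (Emamjomeh-Zadeh et al.) | $N$ | achievable | arbitrary |
| Kanade and Steinke | $1$ | hard | arbitrary |
| Theorem 6, Corollary 9 | $2^{(\log N)^{1-\eta}}$ | hard | at most one nonzero |
| Theorem 7, Corollary 9 | $K^{o(1)}$ | hard | at most one nonzero |

Thus the polynomial dependence on $K$ asked for by Emamjomeh-Zadeh et al. is the best one can hope for. Whether it can be attained remains open.

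The same construction applies to a classical problem in agnostic learning. Even if some monotone disjunction has error $2^{-(\log N)^{1-\eta}}$, it is hard to find any predictor noticeably better than a coin flip (Corollary 10).

The proof encodes random labels as sets of actions. The sets hide the labels from efficient algorithms, yet a label can almost always be read off by checking whether its set meets one secret set. The difficulty is to encode far more labels than there are actions, with very small error.

We do this by stacking two kinds of layers. The first (Section 3.1) rests on a DNF of width $h$ that distinguishes a $(2h+3)$-wise uniform distribution from the uniform one, and still does so when its inputs are slightly faulty. Each such layer slightly increases the number of labels relative to the number of actions. The error does not grow, so we can use an unbounded number of these layers. The second kind (Section 3.2) raises the error to an arbitrarily large power, at a cost that a fixed number of layers of the first kind repays.

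**Related work.** Agnostic learning of disjunctions goes back to Kearns et al. (1994). Awasthi et al. (2010) achieve ratio about $N^{1/3}$ in polynomial time, and Diakonikolas et al. (2025) give a trade-off between time and ratio. Strong hardness is known when the learner must output a halfspace (Feldman et al., 2012). For unrestricted learners, the published hardness results that we know of concern vanishing additive error (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021). Kale et al. (2016) prove hardness of exact regret for combinatorial sleeping problems.

The closest result is that of Daniely (2016). He obtains the ratio $2^{(\log N)^{1-\eta}}$ for the much richer class of halfspaces, from an assumption on random XOR formulas of growing arity.

Several of our ingredients are borrowed. Deriving hardness of learning from random CSPs is due to Daniely et al. (2014), and the passage from disjunctions to rankings follows Kanade and Steinke. Composing local generators to increase their stretch is standard in cryptography (see Applebaum, 2016, for background), and our control of errors across layers is in the spirit of von Neumann (1956). Bogdanov et al. (2016) study secrets that can be recovered by an OR. Luby and Veličković (1996) and Bazzi (2009) study how much independence is needed to fool a DNF. Finite differences are a usual tool for building dual polynomials (Špalek, 2008), and CSPs defined by linear codes appear in Tulsiani (2009).

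## 2 Problem Setting and Preliminaries

There are $N$ actions and $T$ rounds. In round $t$ the learner sees a nonempty set $\mathcal A_t\subseteq[N]$ with $|\mathcal A_t|\le K$. It plays $a_t\in\mathcal A_t$, and then sees the losses $\ell_t(a)\in\{0,1\}$ of all $a\in\mathcal A_t$. For a ranking $\sigma$ of $[N]$, let $\sigma(\mathcal A)$ be the highest element of $\mathcal A$, and let $L^*=\min_\sigma\sum_t\ell_t(\sigma(\mathcal A_t))$.

For an integer $c\ge2$, we call a randomized algorithm **$c$-efficient with ratio $\alpha$** if, given $N$, $K$ and $T$, it runs in time $(NT)^c$ and guarantees
$$
\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)\Big]\le\alpha L^*+N^cT^{1-1/c}
$$
on every sequence fixed in advance. The algorithm need not play according to a ranking. Lower bounds in this model also apply to bandit feedback and to adaptive adversaries.

**Notation.** Logarithms are binary, and $\mathbb F$ is the field with 17 elements. A distribution on $\mathbb F^k$ is *$d$-wise uniform* if any $d$ coordinates are jointly uniform. The *width* of a DNF is the number of literals in each term, with repetitions allowed. The *advantage* of a test is the absolute difference of its acceptance probabilities on two distributions.

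### 2.1 Preliminaries: Planted Constraint Satisfaction

Consider $n$ variables with values in $\mathbb F^D$; we call $D$ the *dimension*. A *literal* is a pair $(i,z)\in[n]\times\mathbb F^D$. It is *true* under an assignment $y$ if $y_i=z$. A *constraint* is a list of $k$ literals on distinct variables.

Given a distribution $Q$ on $\mathbb F^k$, a **$Q$-planted constraint** for $y$ is drawn as follows.

1. Choose distinct indices $i_1,\dots,i_k$ uniformly.
2. Choose a $D\times k$ matrix $\xi$ whose rows are independent samples from $Q$. Let $\xi_1,\dots,\xi_k$ be its columns.
3. Output the literals $(i_j,\,y_{i_j}+\xi_j)$ for $j=1,\dots,k$.

The $j$-th literal is true exactly when $\xi_j=0$. If $Q$ is uniform, the result is a *uniform constraint*, which does not depend on $y$.

**Planted CSP Hypothesis.** *Fix $k\ge d\ge2$ and a $d$-wise uniform distribution $Q$ on $\mathbb F^k$ with full support. There is $\delta>0$ such that, for all large $n$, no circuit of size $2^{n^\delta}$ has advantage $1/3$ in distinguishing $\lfloor n^{d/2}\rfloor$ independent $Q$-planted constraints, for a uniformly random $y\in\mathbb F^n$, from equally many uniform constraints.*

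The *weak form* of the hypothesis asserts this only for circuits of polynomial size.

Full support means that a constant fraction of the constraints is uniform noise, which is the usual protection against Gaussian elimination. Conjecture 1.5 of Feldman et al. (2015) is the corresponding statement for Boolean variables and polynomial-time algorithms, with up to about $n^{(d+1)/2}$ constraints. Our version has fewer constraints, but a larger alphabet and stronger distinguishers. Evidence for it comes from Kothari et al. (2017), whose sum-of-squares lower bounds for refutation hold over every alphabet and reach degree $\tilde\Omega(n^{1/(d-1)})$ at this density.

The hypothesis concerns dimension one and constant advantage. The following lemma removes both restrictions.

**Lemma 1.** *Assume the hypothesis, and let $Q$ be as in it. There is $\delta>0$ such that, for all large $n$, all $D\le n^{1/20}$ and all $m\le n^{d/2-1/4}$, circuits of size $2^{n^\delta}$ distinguish $m$ planted constraints of dimension $D$, for a uniform $y$, from $m$ uniform ones with advantage at most $n^{-1/20}$. Under the weak form, this holds for polynomial-size circuits.*

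*Proof.* Suppose that a circuit has larger advantage. Switch the $D$ rows from planted to uniform one at a time. Some switch is detected with advantage more than $n^{-1/10}$. The other rows can be computed from the indices and from independent randomness, which we fix by averaging. This gives a test with that advantage in dimension one.

Given $\lfloor n^{d/2}\rfloor$ constraints, form $\lfloor n^{1/4}\rfloor$ groups of size $m$. For each group, draw a fresh uniform $y'\in\mathbb F^n$ and replace every literal $(i,z)$ by $(i,z+y'_i)$. The groups become independent instances, all planted or all uniform.

Run the test on every group, and compare the fraction of acceptances with the midpoint of its two acceptance probabilities. By Hoeffding's inequality, this errs with probability $o(1)$. The circuit has grown by a factor $\mathrm{poly}(n)$, which contradicts the hypothesis if $\delta$ is small enough. ∎

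We will also use the following observation. If $n\ge k^2$, then $k$ independent indices are distinct with probability at least $1/2$. Hence
$$
\text{an event about one constraint is at most twice as likely as it would be with independent indices.}\tag{1}
$$

## 3 The Encoding

Our construction has levels $0,1,2,\dots$. Level $j$ has its own variables and its own independent uniform assignment $y^{(j)}$. Every literal $x$ of every level receives a monotone DNF $\phi_x$ in the literals of level 0, starting with $\phi_x=x$ at level 0.

We say that $x$ is **accepted** if $\phi_x$ holds under $y^{(0)}$. A level is **$\varepsilon$-accurate** if at most an $\varepsilon$ fraction of its true literals are not accepted, and at most an $\varepsilon$ fraction of its false literals are accepted.

A *layer* encodes a bit as a list of constraints over one level. The list determines a *gate*, which is a monotone DNF in the literals of that level. The encoding *errs* if the gate, evaluated with the accepted literals set to 1 and all others to 0, differs from the bit. Our layers have two properties.

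**Property 1.** For one value of the bit, the constraints are uniform. For the other, they are planted from a distribution covered by the hypothesis.

**Property 2.** If the level is sufficiently accurate, then the encoding rarely errs, for either value of the bit.

To build level $j+1$, we encode the truth value of each of its literals independently over level $j$. The formula of a literal is its gate, with the formulas of level $j$ substituted for the inputs.

The accounting is as follows. A $d$-wise uniform distribution lets $n$ variables support about $n^{d/2}$ encodings. Our actions will be all possible terms, so a gate of width $w$ raises the number of actions to the power $w$. To gain anything, we therefore need a layer with $d>2w$.

### 3.1 The Stretch Layer

Let $h$ be a large constant. A *cell* is a vector in $\mathbb F^{2h}$, viewed as $h$ pairs of coordinates. A coordinate is *on* if it equals 0. A pair is *empty*, *single* or *double* if it has zero, one or two coordinates on. Let $Y$ be the number of empty pairs.

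In a uniform cell, a coordinate is on with probability $p=1/17$, and a pair is empty with probability $q=(1-p)^2$. A nonempty pair is double with probability $\pi=p^2/(1-q)=1/33$. Put
$$
\rho=\frac{1-q}{q}=\frac{33}{256},\qquad \mu=\Pr[Y=0]=(1-q)^h,\qquad \lambda=\lfloor\sqrt h\rfloor,\qquad \tau=2^{-\lambda}.
$$

The event $Y=0$ is a DNF of width $h$. A typical cell in this event has about $h/33$ double pairs, whereas a typical cell satisfying one *given* term has about $h/17$. This difference lets us remove almost all of the event without changing any marginal on $h+1$ coordinates.

**Lemma 2.** *For all large $h$ there is $g:\mathbb F^{2h}\to[-\tau,1]$, depending only on which coordinates are on, such that under the uniform distribution:*

1. *the conditional expectation of $g$ given any $h+1$ coordinates is zero;*
2. *$\mathbb E[1-g\mid Y=j]\le\tau$ for $j\in\{0,1\}$.*

*Proof.* We build $g$ from two univariate functions.

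*The first function.* Let $P$ be the polynomial of degree at most $\lambda$ with $P(0)=1$, $P(1)=-1/\rho$ and $P(2)=\dots=P(\lambda)=0$. Set $f_1(j)=(-\rho)^jP(j)$, so that $f_1(0)=f_1(1)=1$. For $j>\lambda$, Lagrange interpolation gives
$$
|f_1(j)|\le\rho^j\left[\binom{j-1}{\lambda}+\frac j\rho\binom{j-2}{\lambda-1}\right]\le 9j(2\rho)^j\le 9j\,3^{-j}.
$$
Thus $|f_1(j)|\le\tau$ for all $j\ge2$ when $h$ is large. For $m>\lambda$, the $m$-th finite difference of $P$ vanishes, so
$$
\mathbb E\,f_1(\mathrm{Bin}(m,q))=(1-q)^m\sum_{j=0}^m(-1)^j\binom mjP(j)=0.\tag{2}
$$

*The second function.* Let $B\sim\mathrm{Bin}(h,p)$. Let $I$ consist of the $2\lambda+2$ consecutive integers starting at $\lceil ph\rceil$, and let $(\Lambda_i)_{i\in I}$ be the Lagrange basis polynomials for these nodes. On $\{0,\dots,h\}$, define
$$
f_2(i)=\begin{cases}1&\text{if } i\le h/25,\\[2pt] -\,\mathbb E\big[\mathbb 1[B\le h/25]\,\Lambda_i(B)\big]\big/\Pr[B=i]&\text{if } i\in I,\\[2pt] 0&\text{otherwise.}\end{cases}
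$$
We have $|\Lambda_i|\le h^{2\lambda+1}$ on $[0,h]$, and $\Pr[B\le h/25]=2^{-\Omega(h)}$. By the local limit theorem, $\Pr[B=i]=\Omega(h^{-1/2})$ for $i\in I$. Hence $|f_2|\le 2^{-\Omega(h)}\le\tau$ on $I$, and $f_2$ takes values in $[-\tau,1]$.

By construction, $\mathbb E[f_2(B)\Lambda_i(B)]=0$ for every $i\in I$. So $f_2(B)$ is orthogonal to all polynomials in $B$ of degree at most $2\lambda+1$.

Now let $B'$ be a sum of $h$ independent bits, of which at most $2\lambda+1$ have mean different from $p$. Relative to independent bits of mean $p$, their law has a density $\psi$ that depends on at most $2\lambda+1$ bits. A product of $i$ distinct bits has conditional expectation $\binom Bi/\binom hi$ given $B$. Therefore $\mathbb E[\psi\mid B]$ is a polynomial of degree at most $2\lambda+1$, and
$$
\mathbb E\,f_2(B')=\mathbb E\big[f_2(B)\,\mathbb E[\psi\mid B]\big]=0.\tag{3}
$$

*The function $g$.* Give each pair of a cell a *mark*: 1 if the pair is double, 0 if it is single, and an independent $\mathrm{Bernoulli}(\pi)$ bit if it is empty. Let $B'$ be the sum of the marks, and define
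$$
g=f_1(Y)\cdot\mathbb E[f_2(B')\mid\text{cell}].
$$
The bounds on $f_1$ and $f_2$ give $-\tau\le g\le1$. Conditioned on any value of $Y$, we have $B'\sim\mathrm{Bin}(h,1/33)$, which exceeds $h/25$ with probability $2^{-\Omega(h)}$. This proves the second claim.

For the first claim, note that products of on-indicators span all functions of these indicators. It therefore suffices to show that $g$ has mean zero conditioned on all coordinates of a set $U$ being on, whenever $|U|\le h+1$.

Suppose that $U$ misses $m$ pairs and contains both coordinates of $m'$ pairs. Then $|U|=h-m+m'$, so $m'\le m+1$. Under the conditioning, the pairs are independent and behave as follows.

- A pair inside $U$ is nonempty and has mark 1.
- A pair meeting $U$ once is nonempty and has a $\mathrm{Bernoulli}(p)$ mark.
- A missed pair is empty with probability $q$. Its mark is $\mathrm{Bernoulli}(\pi)$ whether or not it is empty.

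Thus $Y\sim\mathrm{Bin}(m,q)$ is independent of $B'$, and the conditional mean of $g$ is $\mathbb E f_1(Y)\cdot\mathbb E f_2(B')$. If $m>\lambda$, the first factor vanishes by (2). Otherwise $m+m'\le2\lambda+1$, and the second factor vanishes by (3). ∎

Next we double the degree of uniformity by letting many cells share one hidden random number. Let $\theta$ take the values $-1$, $0$ and $1/\tau$ with probabilities
$$
\frac{1-\tau}{1+\tau},\qquad \tau,\qquad \tau\cdot\frac{1-\tau}{1+\tau}.
$$
Then $\mathbb E\theta=0$ and $\Pr[\theta\ne-1]\le2\tau$. By Lemma 2, $1+\theta g$ is always a probability density with respect to the uniform distribution.

To sample from $Q_{\rm str}$, draw $\theta$ and then draw $G=\lceil h/\mu\rceil$ independent cells with this density. This distribution has full support, because $\theta$ can be zero.

> **Layer 1: Stretch** (over a level of dimension 1)
>
> - To encode 1, draw one uniform constraint of arity $2hG$. To encode 0, draw one $Q_{\rm str}$-planted constraint.
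> - Arrange the literals into $G$ cells of $h$ pairs. The gate is
> $$\bigvee_{\text{cells}}\ \bigwedge_{\text{pairs }\{x,x'\}\text{ of the cell}}(x\vee x'),$$
> which is a DNF of width $h$ with $G2^h$ terms.

Let $\varepsilon_*=17^{-D_*}$ be the largest power of $1/17$ that is at most $h^{-4}$.

**Lemma 3.** *For all large $h$, the distribution $Q_{\rm str}$ is $(2h+3)$-wise uniform. Over an $\varepsilon_*$-accurate level with $n\ge(2hG)^2$ variables, Stretch errs with probability at most $\varepsilon_*/2$ on either bit.*

*Proof.* Fix $2h+3$ coordinates. At most one cell contains more than $h+1$ of them. Given $\theta$, the cells are independent, and by Lemma 2 the chosen coordinates in all other cells are uniform. The joint density of the chosen coordinates is therefore affine in $\theta$ and equals 1 at $\theta=0$. Since $\mathbb E\theta=0$, they are uniform.

For the error, first suppose that the indices are independent.

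If the bit is 1, each literal is independently accepted with probability at least $(1-\varepsilon_*)p$. By concavity, a pair is satisfied with probability at least $(1-\varepsilon_*)(1-q)$. A cell is then satisfied with probability at least $(1-\varepsilon_*)^h\mu\ge\mu/2$. The gate fails with probability at most $\exp(-G\mu/2)\le\exp(-h/2)$.

If the bit is 0, condition on $\theta=-1$, so that the cells have density $1-g\le2$. Given which coordinates are on, the remaining coordinates carry independent uniformly random false literals. A cell with $j$ empty pairs is thus satisfied with probability at most $(2\varepsilon_*)^j$. Under the uniform distribution,
$$
\Pr[Y=j]=\mu\binom hj\rho^{-j}\le\mu(8h)^j.
$$
Using the second claim of Lemma 2 for $j\le1$, a given cell is satisfied with probability at most
$$
\mu\Big(\tau(1+16h\varepsilon_*)+2\sum_{j\ge2}(16h\varepsilon_*)^j\Big)=\mu\cdot O(\tau+h^2\varepsilon_*^2).
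$$
Summing over the cells and adding $\Pr[\theta\ne-1]$ bounds the error by $O(h\tau+h^3\varepsilon_*^2)$.

Since $\varepsilon_*=\Theta(h^{-4})$, both error bounds are $o(\varepsilon_*)$ as $h\to\infty$. By (1), distinct indices cost at most a factor of 2. ∎

From now on, $h\ge5$ is a fixed absolute constant for which Lemma 3 holds. In particular, $\varepsilon_*\le1/400$.

### 3.2 The Amplify Layer

Stretch keeps the error at a constant. A single noisy constraint of constant arity and dimension cannot do better than a constant, so the second layer lets the dimension grow as the error shrinks.

Fix an integer $s\ge2$. Choose $100s$ vectors in $\mathbb F^{15s}$ such that any $5s$ of them are linearly independent. This can be done greedily, because each step excludes at most
$$
\binom{100s}{5s}17^{5s}\le(55\cdot17)^{5s}<17^{15s}
$$
vectors. Let $\mathcal C\subseteq\mathbb F^{100s}$ be the row space of the matrix with these columns. Then $|\mathcal C|\le17^{15s}$, and a uniform element of $\mathcal C$ is $5s$-wise uniform.

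Let $Q_{\rm amp}$ be uniform on $\mathcal C$ with probability $0.99$, and uniform on $\mathbb F^{100s}$ otherwise. It is $5s$-wise uniform and has full support.

For a level of dimension $D$, put $\varepsilon=17^{-D}$ and $M=\varepsilon^{-s}$. Let $\mathcal G$ be the set of $D\times100s$ matrices with at most $D/50$ rows outside $\mathcal C$. Then
$$
|\mathcal G|\le2^D\cdot17^{15sD}\cdot17^{2sD}\le M^{18}.
$$

> **Layer 2: Amplify** (parameter $s$, over a level of dimension $D$)
>
> - To encode 1, draw $M$ independent $Q_{\rm amp}$-planted constraints. To encode 0, draw $M$ independent uniform constraints of arity $100s$.
> - For each constraint $((i_j,z_j))_{j\le100s}$ and each $\xi\in\mathcal G$, the gate has the term $\bigwedge_j(i_j,\,z_j-\xi_j)$. It has width $100s$ and at most $M^{19}$ terms.

**Lemma 4.** *Let $\varepsilon=17^{-D}\le1/400$. Over an $\varepsilon$-accurate level of dimension $D$ with $n\ge(100s)^2$ variables, Amplify errs with probability at most $\varepsilon^s/2$ on either bit.*

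*Proof.* Suppose that the bit is 0. A uniform literal is accepted with probability at most $17^{-D}+\varepsilon=2\varepsilon$. By (1), each term is satisfied with probability at most $2(2\varepsilon)^{100s}\le2M^{-50}$. A union bound gives error at most $2M^{-31}\le1/(2M)$.

Suppose that the bit is 1, and consider one constraint. By Markov's inequality, its matrix $\xi$ lies in $\mathcal G$ with probability at least $1/2$. In that case, one term consists of the true literals of the $100s$ chosen variables.

The variables are independent of $\xi$. Drawing them one at a time shows that all these literals are accepted with probability at least $(1-2\varepsilon)^{100s}\ge2^{-s}$. Since $M\ge400^s$, all $M$ constraints fail with probability at most
$$
\exp(-2^{-s-1}M)\le\exp(-\sqrt M)\le\frac1{2M}.\qquad∎
$$

### 3.3 Stacking the Layers

We use $v\ge1$ Stretch layers followed by $u\ge1$ Amplify layers with parameter $s$. Let $J=v+u$. Level $j<J$ has $n_j$ variables, starting from $n_0=n$, and a target accuracy $\varepsilon_j$.

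| Level $j$ | Dimension | $\varepsilon_j$ | Layer over this level | $n_{j+1}$ |
|---|---|---|---|---|
| $0\le j<v$ | $1$ | $\varepsilon_*$ | Stretch | $n_j^{h+1}$ |
| $j=v+i$, $0\le i<u$ | $D_*s^i$ | $\varepsilon_*^{s^i}$ | Amplify | $n_j^{s}$ |

The last layer encodes $T\le n_J$ independent uniform labels $b_1,\dots,b_T$ instead of literals. Let $\phi_1,\dots,\phi_T$ be the resulting DNFs. Put
$$
r=h^v(100s)^u,\qquad \varepsilon_J=\varepsilon_*^{s^u},\qquad\text{and note that}\qquad n_J=n^{(h+1)^vs^u}.
$$

The *transcript* consists of the labels and of all constraints of all layers. It determines the formulas $\phi_t$. In the *null transcript*, every constraint is replaced by an independent uniform one.

**Theorem 5.** *Fix $s\ge2$. There are an absolute constant $C$ and a constant $\delta=\delta(s)>0$ such that the following hold as $n\to\infty$, uniformly in $u$, $v$ and $T$.*

1. *Each $\phi_t$ has width $r$ and at most $2^{Cr}$ terms.*
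2. *With probability $1-o(1)$, levels $0,\dots,J-1$ are such that, conditioned on them, the pairs $(\phi_t,b_t)$ are i.i.d. and $\Pr[\phi_t(y^{(0)})\ne b_t]\le\varepsilon_J$.*
3. *Under the hypothesis, circuits of size $2^{n^\delta}$ distinguish the transcript from the null transcript with advantage $o(1)$. Under the weak form, this holds for polynomial-size circuits and fixed $u,v$.*

*Proof.* For large $n$, induction gives $n_j\ge\varepsilon_j^{-2}$ and $n_j\ge n^{j+1}$ at every level.

*Size.* Let the formulas of level $j$ have width $r_j$ and at most $S_j$ terms. Let the gates over level $j$ have width $w_j$ and at most $\Gamma_j$ terms. Substitution gives $r_{j+1}=w_jr_j$ and $S_{j+1}\le\Gamma_jS_j^{w_j}$. Since $r_0=S_0=1$, we get $r_J=r$ and
$$
\frac{\log S_J}{r}\le\sum_{j<J}\frac{\log\Gamma_j}{r_{j+1}}\le\sum_{j\ge1}\frac{\log(G2^h)}{h^j}+\sum_{i\ge1}\frac{19s^i\log(1/\varepsilon_*)}{(100s)^i}=O(1).
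$$

*Accuracy.* Level 0 has no errors. Suppose that level $j-1$ is $\varepsilon_{j-1}$-accurate, and condition on the levels up to $j-1$ and on $y^{(j)}$. By Lemmas 3 and 4, the encodings of the literals of level $j$ err independently, each with probability at most $\varepsilon_j/2$.

There are $n_j$ true literals and at least $n_j$ false ones. By the Chernoff bound, level $j$ fails to be $\varepsilon_j$-accurate with probability at most
$$
2\exp(-\varepsilon_jn_j/6)\le2\exp(-\sqrt{n_j}/6).
$$
These probabilities sum to $o(1)$. Applying Lemma 4 to the last layer proves the second claim.

*Indistinguishability.* We first check that Lemma 1 applies to each layer.

- A Stretch layer over level $j$ has $d=2h+3$. It uses at most $17^{D_*}n_j^{h+1}\le n_j^{d/2-1/4}$ constraints.
- An Amplify layer over level $j$ has $d=5s$, dimension at most $\log n_j$, and $M=\varepsilon_j^{-s}\le n_j^{s/2}$. It encodes at most $Mn_j^s$ bits, using at most $M^2n_j^s\le n_j^{2s}\le n_j^{d/2-1/4}$ constraints.

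Only the two distributions $Q_{\rm str}$ and $Q_{\rm amp}$ occur, so one $\delta$ serves all layers.

Let $H_j$ be the transcript with the constraints over levels $0,\dots,j-1$ replaced by uniform ones. Thus $H_0$ is the transcript and $H_J$ is the null transcript. In $H_j$, the assignment $y^{(j)}$ is used only to draw the planted constraints over level $j$.

Fix all randomness other than $y^{(j)}$ and these constraints. This also fixes which positions over level $j$ hold planted constraints. A circuit distinguishing $H_j$ from $H_{j+1}$ becomes a circuit, of no larger size, for the problem in Lemma 1. Its advantage is therefore at most $n_j^{-1/20}$, and $\sum_jn_j^{-1/20}=o(1)$. ∎

## 4 The Lower Bounds

We now state the main results. The first applies even to algorithms whose running time and additive regret are mildly quasi-polynomial.

**Theorem 6.** *Assume the Planted CSP Hypothesis. For every $\eta>0$ there is $\gamma>0$ such that the following holds with $K=N$. If an algorithm is $c$-efficient with ratio $\alpha$, where $c=c(N)\le(\log N)^\gamma$, then for all large $N$,*
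$$
\alpha>2^{(\log N)^{1-\eta}}.
$$

**Theorem 7.** *Assume the weak form of the hypothesis. For every constant $c$ there is $\gamma>0$ such that, for every sufficiently large constant $K$, no $c$-efficient algorithm has ratio $K^\gamma$ for all $N$.*

In particular, no algorithm with a fixed polynomial running time and additive term has ratio $K^{o(1)}$. The logarithmic ratio of HATT therefore cannot be extended to general losses.

Both theorems follow by combining Theorem 5 with the next lemma.

**Lemma 8.** *In the construction of Section 3.3, let $s$ be fixed and $n$ large. Suppose that*
$$
N>(17n)^r,\qquad K\ge\min\{N,\,2^{Cr}+1\},\qquad T=(100N^c)^c\le n_J,\qquad \alpha\varepsilon_J\le\frac1{100}.
$$
*Then a $c$-efficient algorithm with ratio $\alpha$ yields a circuit of size $\mathrm{poly}(n_J,(NT)^c)$ that distinguishes the transcript from the null transcript with advantage at least $1/2$.*

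*Proof.* Create one action for each $r$-tuple of level-0 literals, that is, for each possible term. Add a default action $\bot$. Any remaining actions are never available.

In round $t$, the set $\mathcal A_t$ consists of $\bot$ and the terms of $\phi_t$, so $|\mathcal A_t|\le K$. The action $\bot$ has loss $b_t$, and every term has loss $1-b_t$. Our test runs the algorithm on this sequence and accepts if its total loss is at most $T/4$.

There are $\mathrm{poly}(n_J)$ gates, each of size $\mathrm{poly}(n_J)$, and every formula has at most $N$ distinct terms. The formulas can thus be expanded level by level, and the test has the stated size.

For the real transcript, consider the ranking that lists first the terms that hold under $y^{(0)}$, then $\bot$, and then everything else. It incurs a loss in round $t$ exactly when $\phi_t(y^{(0)})\ne b_t$. On the event in the second claim of Theorem 5, we have $\mathbb E L^*\le\varepsilon_JT$. The algorithm's expected loss is then at most
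$$
\alpha\varepsilon_JT+N^cT^{1-1/c}\le\frac T{50}.
$$
By Markov's inequality, the test accepts with probability at least $0.92-o(1)$.

In the null transcript, the labels are independent of the sets $\mathcal A_t$. Whichever action is played, its loss is a fair coin given the past. The test accepts with probability at most $\exp(-T/8)$. Fixing the algorithm's coins by averaging gives the circuit. ∎

It remains to choose the parameters.

*Proof of Theorem 6.* Let $W=100sh^{9h}$. Since $h$ is an absolute constant, we can fix $s$ so large that $\log s/\log W>1-\eta$. Let $\delta$ be given by Theorem 5, and put $\gamma=1/(2\log W)$.

Given $N$, let $n=\lceil(\log N)^{2/\delta}\rceil$. Let $u$ be the largest integer with $n^{2W^u}\le N$, and let $v=9hu$. Then
$$
r=W^u=(\log N)^{1-o(1)},\qquad (17n)^r<n^{2r}\le N<n^{2Wr}.
$$
Since $2\le(1+1/h)^h\le2.72$, we have $5\le(1+1/h)^{9h}/100\le100$, and hence
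$$
n^{5^ur}\le n_J\le n^{100^ur}.\tag{4}
$$

Suppose that $\alpha\le2^{(\log N)^{1-\eta}}$ for some large $N$. We check the last two conditions of Lemma 8. First,
$$
\log(1/\varepsilon_J)\ge s^u=(\log N)^{\log s/\log W-o(1)},
$$
so $\alpha\varepsilon_J\le1/100$. Second, (4) gives $n_J\ge N^{5^u/(2W)}$. Because $\log5>2$, we have
$$
\frac{5^u}{2W}\ge(\log N)^{2/\log W}\ge2c^2.
$$
Thus $T\le N^{2c^2}\le n_J$.

Finally, we bound the size of the circuit. As $W\ge10^4$, we have $100^u\le\sqrt{\log N}$, and (4) gives $\log n_J\le(\log N)^{3/2}$. Also,
$$
c\log(NT)\le3c^3\log N\le3(\log N)^{3/2}.
$$
The circuit of Lemma 8 therefore has size $2^{O((\log N)^{3/2})}\le2^{n^\delta}$. This contradicts the third claim of Theorem 5. ∎

*Proof of Theorem 7.* Take $u=1$, and fix $v$ with $(1+1/h)^v\ge400c^2$. Then $r=100sh^v$. Let $s$ be the largest integer with $2^{Cr}+1\le K$.

For large $K$ we have $s\ge2$ and $s=\Omega(\log K)$, with a constant depending only on $c$. Hence $\varepsilon_J=\varepsilon_*^s\le K^{-2\gamma}$ for some $\gamma=\gamma(c)>0$, and $K^\gamma\varepsilon_J\le1/100$.

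Now let $n\to\infty$ and put $N=n^{2r}$. Then
$$
n_J=n^{(h+1)^vs}\ge n^{4c^2r}=N^{2c^2}\ge T.
$$
By Lemma 8, an algorithm with ratio $K^\gamma$ gives a distinguishing circuit of size $\mathrm{poly}(n)$. This contradicts Theorem 5. ∎

**Sparse losses.** HATT and HOPP exploit rounds with few *good* actions. Rounds with few *bad* actions offer no such help.

**Corollary 9.** *For constant $c$, Theorems 6 and 7 hold even if at most one action has nonzero loss in each round.*

*Proof.* Suppose that an algorithm is $c$-efficient with ratio $\alpha$ on such instances. Given a general instance, number the available actions in each round and pick a uniform index in $[K]$. Keep the loss of the action with that index, if there is one, and set all other losses to zero. Run the algorithm on the result.

This divides the expected loss of the algorithm, and that of each fixed ranking, by exactly $K$. On the original instance, the expected loss is therefore at most $\alpha L^*+KN^cT^{1-1/c}$. Since $K\le N$, we obtain an $O(c)$-efficient algorithm with ratio $\alpha$ for general losses. ∎

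**Agnostic learning of disjunctions.** The rounds of our instances are conditionally i.i.d., so the argument also applies to learning from random examples.

**Corollary 10.** *Assume the Planted CSP Hypothesis, and fix $\eta>0$ and $c\ge2$. Consider distributions on $\{0,1\}^N\times\{0,1\}$ under which some monotone disjunction has error at most $2^{-(\log N)^{1-\eta}}$. No algorithm running in time $N^c$ can, for every such distribution and with probability $2/3$, output a circuit with error at most $1/2-N^{-c}$.*

*Proof.* Use the parameters from the proof of Theorem 6, with $T=N^c+N^{3c}\le n_J$. Let the $t$-th example be the indicator vector of the terms of $\phi_t$, labeled $b_t$. On the event in the second claim of Theorem 5, the examples are i.i.d., and the disjunction of the terms that hold under $y^{(0)}$ has error at most $\varepsilon_J\le2^{-(\log N)^{1-\eta}}$.

Train on the first $N^c$ examples. Accept if the output has error at most $1/2-N^{-c}/2$ on the remaining ones. By Hoeffding's inequality, this test accepts the transcript with probability at least $2/3-o(1)$, and the null transcript with probability $o(1)$. Its size is $2^{O((\log N)^{3/2})}$, which contradicts Theorem 5. ∎

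## 5 Conclusions

Under the Planted CSP Hypothesis, approximation makes the sleeping experts problem tractable only at a high price. The ratio must grow polynomially in $K$ and almost polynomially in $N$, so the small ratios known for sparse rewards depend on that sparsity.

Our results do not decide whether a ratio polynomial in $K$ is achievable, and the exponent in Theorem 7 shrinks as the algorithm is given more time. Our instances come from disjunctions, for which ratios well below $N$ are known in the i.i.d. setting. Showing that Level is optimal would therefore probably require rankings with many more than three tiers.

Two further questions concern the proof. Can $2^{(\log N)^{1-\eta}}$ be improved to $N^{\Omega(1)}$? And can Stretch be based on Boolean constraints, or on noisy XOR alone? Our proof of Lemma 2 uses the fact that a random literal is rarely true.
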